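\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumptions}[Theorem]{Assumptions}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Ver}{\mathrm{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Stochastic reaction-diffusion equations on networks with delayed dynamic boundary conditions:\\ an integral test for well-posedness}
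\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reaction-diffusion equation on a finite network, with multiplicative space-time white noise on the edges and noisy, time-delayed dynamic conditions at the vertices. The vertex noise coefficients are Lipschitz in the past, measured in $L^2(\nu)$, and have a concave modulus of continuity $\rho$ in the present value, where $\rho(x)=O(x^\gamma)$ at zero for some $\gamma>1/2$. The edge noise coefficients have modulus $\sqrt{x\rho(x)}$ and the drift is Lipschitz. We find an integral condition on $(\rho,\nu)$ which is necessary and sufficient for all equations of this class, with possibly random coefficients, to have a unique mild solution. If $\nu$ is Lebesgue measure, the modulus $x\log^q(1/x)$ satisfies it exactly when $q\le3/2$. The modulus $x^\gamma$, $1/2<\gamma<1$, satisfies it exactly when $\log^+\log^+(1/\nu([-s,0]))$ is not integrable at $s=0$. In these two cases the counterexamples have deterministic coefficients.
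\end{abstract}

\section{Introduction}

Diffusion equations on networks under random forcing arise in several applications, notably in models of neurons, see, e.g., \cite{BMZ}. They are usually studied by rewriting the system as one evolution equation in a space of functions on the graph, see \cite{MugB}. When the vertices have a dynamics of their own, their values become additional coordinates of the state, see \cite{MugR}.

Cordoni and Di Persio \cite{CDP} introduced dynamic vertex conditions whose drift and noise both depend on the past. Their main theorem gives a unique mild solution when the non-linear coefficients are bounded and globally Lipschitz, the past being measured in $L^2(-r,0)$. For problems without delay, Kov\'acs and Sikolya \cite{KS} later allowed odd polynomial reactions and locally Lipschitz noise coefficients, see also \cite{Sik}. Fan, Sun and Yang \cite{FSY} treat Lipschitz equations on metric measure spaces, including metric graphs. All these results require at least local Lipschitz continuity of the noise coefficients.

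Much less is needed when there is neither a network nor a delay. For scalar stochastic differential equations H\"older exponent $1/2$ suffices \cite{YW}. For the heat equation on the line with space-time white noise, Mytnik and Perkins \cite{MP} proved pathwise uniqueness above exponent $3/4$, Li, Xiong and Yang \cite{LXY} recently reached $3/4$, and uniqueness fails below it \cite{MMP}. For finite-dimensional delay equations with H\"older coefficients, uniqueness in law is known under non-degeneracy \cite{KuS}. For McKean--Vlasov equations, on the other hand, H\"older dependence on the state together with Lipschitz dependence on the law may destroy uniqueness \cite{BNP}.

Here we determine how far the Lipschitz condition on the present vertex value can be relaxed in the problem of \cite{CDP}. We take the drift Lipschitz and suppose that the noise coefficients $\tilde g_\alpha$ at the vertices and $g_j$ on the edges satisfy
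\[
|\tilde g_\alpha(y,\eta)-\tilde g_\alpha(y',\eta')|\le\rho(|y-y'|)+\|\eta-\eta'\|_{L^2(\nu)},\qquad
|g_j(y)-g_j(y')|^2\le|y-y'|\,\rho(|y-y'|).
\]
In these formulas $\eta$ is the past of the vector of vertex values, $\nu$ is any non-zero finite measure on $[-r,0]$, and $\rho$ is concave, with $\rho(x)=O(x^\gamma)$ at zero for some $\gamma>1/2$. The coefficients may be random and degenerate. Let $\lambda(h)$ be the positive root of $\lambda^2=h^2\int e^{2\lambda\theta}\nu(d\theta)$. We prove that, on any finite connected network with at least two vertices, all these equations are well posed \emph{if and only if}
\[
\int_0^1\frac{dx}{x\,\lambda(\rho(x)/x)}=\infty .
\]

For the Lebesgue measure used in \cite{CDP}, the admissible moduli $x\log^q(1/x)$ are exactly those with $q\le3/2$. In particular, the Yamada--Watanabe theorem does not survive a distributed delay. H\"older moduli of order $\gamma\in(1/2,1)$ are admissible exactly when
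\[
\int_0^r\log^+\log^+\frac1{\nu([-s,0])}\,ds=\infty ,
\]
a condition of the same form as Levinson's in complex analysis \cite{Lev}. It holds, for instance, for discrete positive delays. Every exponent above $1/2$ at the vertices and above $3/4$ on the edges is then allowed. We do not treat the endpoint $\gamma=1/2$, and we do not claim that the edge modulus is optimal, since our counterexamples have no edge noise. Their coefficients are deterministic in the two families just described, and random for a general pair $(\rho,\nu)$.

The linear estimate on which sufficiency rests is a network version of the short-time comparison method of \cite{LXY}. With a delay in the noise this estimate does not close by Gronwall's lemma, and we combine it with a sequence of stopping times tuned to $\lambda$. Necessity is proved by a construction in which two vertices take turns in amplifying each other.

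The paper is organized as follows. Sec.~\ref{SEC:GF} describes the setting, and Sec.~\ref{SEC:Lin} contains the linear estimates. In Sec.~\ref{SEC:Sto} we prove existence and uniqueness, also for polynomial reaction terms. Sec.~\ref{SEC:Nec} shows that the integral condition is necessary, and Sec.~\ref{SEC:App} evaluates it in the cases mentioned above.

\section{General framework}\label{SEC:GF}

Let $\GG$ be a finite connected graph without loops, with vertices $\Ver_1,\dots,\Ver_n$, $n\ge2$, and edges $e_1,\dots,e_m$, each identified with $[0,1]$. Put $\phi_{\alpha j}=1$ if $\Ver_\alpha=e_j(0)$, $\phi_{\alpha j}=-1$ if $\Ver_\alpha=e_j(1)$, and $\phi_{\alpha j}=0$ otherwise. Fix $r>0$. For a function $d:[-r,\infty)\to\RR^n$, we denote by $d_t=(d(t+\theta))_{\theta\in[-r,0]}$ its segment. We consider the system
\begin{equation}\label{EQN:Sys}
\begin{cases}
\dot u_j=(c_ju_j')'+f_j(t,x,u_j)+g_j(t,x,u_j)\dot W_j(t,x),\\[1ex]
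u_j(t,\Ver_\alpha)=d^\alpha(t)\quad\text{if }\phi_{\alpha j}\neq0,\\[1ex]
\dot d^\alpha(t)=\sum_j\phi_{\alpha j}c_j(\Ver_\alpha)u_j'(t,\Ver_\alpha)+D^\alpha(t)+\tilde g_\alpha(t,d^\alpha(t),d_t)\dot B_\alpha(t),\\[1ex]
(u(0),d(0))=X_0,\qquad d=\eta^0\ \text{ on }[-r,0),
\end{cases}
\end{equation}
where
\begin{equation}\label{EQN:D}
D^\alpha(t):=b_\alpha d^\alpha(t)+\int_{[-r,0]}d^\alpha(t+\theta)\,\mu(d\theta).
\end{equation}
The $\dot W_j$ are space-time white noises and the $B_\alpha$ are Brownian motions, all independent, on a filtered space $(\Omega,\FF,(\FF_t),\PP)$ satisfying the usual conditions.

Let $\mm$ be the sum of Lebesgue measure on the edges and of a unit mass at each vertex, and let $\|\cdot\|_p$ be the norm of $L^p(\GG,\mm)$. The state $X=(u,d)$ belongs to
\[
H:=L^2(\GG,\mm)=(L^2(0,1))^m\times\RR^n ,
\]
and $W=(W_1,\dots,W_m,B_1,\dots,B_n)$ is a cylindrical Wiener process on $H$. We write $\sigma_E$ and $\sigma_V$ for the edge and vertex parts of $\sigma\in H$.

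The following assumptions are in force throughout the paper.

\begin{Assumptions}\label{ASS:1}\leavevmode
\begin{description}
\item[(i)] Each $c_j\in C^1([0,1])$ is strictly positive on $[0,1]$, $b_\alpha\in\RR$, and $\mu$ is a finite signed measure.
\item[(ii)] The data are deterministic, $X_0\in H$, and $\eta^0$ is a square integrable Borel function.
\item[(iii)] $\nu$ is a non-zero finite positive measure on $[-r,0]$. We denote by $\|\cdot\|_\nu$ the norm of $L^2(\nu;\RR^n)$.
\item[(iv)] $\rho:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, $\rho(x)\ge x$ for all $x$, and $\rho(x)\le Cx^\gamma$ on $[0,1]$ for some $C>0$ and $\gamma\in(1/2,1]$.
\end{description}
\end{Assumptions}

The function $h_\rho(x):=\rho(x)/x\ge1$ is non-increasing, and
\begin{equation}\label{EQN:rho}
\rho(y)\le h_\rho(\delta)\max\{y,\delta\},\qquad y\ge0,\ \delta>0 .
\end{equation}
Extending $\nu$ by zero outside $[-r,0]$, we set
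\[
K(s):=\nu([-s,0])^{1/2},\qquad k(\lambda):=\Big(\int e^{2\lambda\theta}\nu(d\theta)\Big)^{1/2}.
\]
Since $k$ is positive, continuous and non-increasing, for $h>0$ the equation $\lambda=h\,k(\lambda)$ has a unique positive root $\lambda(h)$, which increases with $h$. Our integral condition is
\begin{equation}\label{EQN:Test}
\int_0^1\frac{dx}{x\,\lambda(h_\rho(x))}=\infty .
\end{equation}
For $C\ge1$ we have $\lambda(h)\le\lambda(Ch)\le C\lambda(h)$. Hence \eqref{EQN:Test} is unchanged when $\rho$ or $\nu$ is multiplied by a constant.

Let $H^1(\GG)$ be the space of continuous functions on $\GG$ which are of class $H^1$ on each edge. On it we consider the closed form
\[
\mathfrak a(u,v):=\sum_{j=1}^m\int_0^1c_ju_j'v_j'\,dx .
\]
The associated non-positive self-adjoint operator $A$ on $H$ acts as $(c_ju_j')'$ on the edges and as the flux term of \eqref{EQN:Sys} at the vertices, see \cite{MugR,KS}. We put $S(t):=e^{tA}$.

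\begin{Remark}
The system displayed in \cite{CDP} writes the flux without the factors $c_j$ and with a different sign. The analysis there is based on the form $\mathfrak a$, up to the terms $b_\alpha$. Like \cite{KS}, we use the flux which this form produces.
\end{Remark}

\section{On the semigroup and the linear equation}\label{SEC:Lin}

In this section times range over a fixed bounded interval, on which the constants $C,c>0$ may depend. Let $\one_\alpha\in H$ be the indicator function of $\Ver_\alpha$. The vertex block of $S(t)$ is the matrix $P(t)$ with entries $P_{\alpha\beta}(t):=\langle S(t)\one_\beta,\one_\alpha\rangle$.

\begin{Proposition}\label{PRO:S}
The semigroup $S$ is positive, satisfies $S(t)1=1$, and is strongly continuous on $C(\GG)$. It has a symmetric kernel $p_t(x,y)\le Ct^{-1/2}$ with respect to $\mm$. Moreover,
\begin{equation}\label{EQN:P}
|P'(t)|\le Ct^{-1/2},\qquad|P''(t)|\le Ct^{-3/2},\qquad|P'_{\alpha\beta}(t)|\le Ce^{-c/t}\quad(\alpha\ne\beta).
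\end{equation}
\end{Proposition}

\begin{proof}
The form $\mathfrak a$ is a Dirichlet form and $\mathfrak a(1,\cdot)=0$. Thus $S$ is positive, preserves constants and is contractive on every $L^p$. It is strongly continuous on $H^1(\GG)$, hence by density on $C(\GG)$. The inequality $\|u\|_\infty^2\le C\|u\|_2\|u\|_{H^1}$ gives $\|S(t)\|_{2\to\infty}\le Ct^{-1/4}$. By duality the same bound holds from $L^1$ to $L^2$, and the kernel bound follows.

The quadratic form $\langle(I-S(t))u,u\rangle$ is non-negative and at most $\min\{\|u\|_2^2,t\,\mathfrak a(u,u)\}$. Let $\chi$ be the tent function at $\Ver_\alpha$ of height $1$ and radius $\sqrt t\wedge\frac12$. Writing $\one_\alpha=(\one_\alpha-\chi)+\chi$, we obtain $1-P_{\alpha\alpha}(t)\le C\sqrt t$. Since $(z+z^2)e^{-z}\le C(1-e^{-z})$ for $z\ge0$, the spectral theorem gives the first two bounds in \eqref{EQN:P} for the diagonal entries. The Cauchy--Schwarz inequality gives them for the other entries.

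For the last bound we use the Davies--Gaffney argument \cite{Dav}. Let $\psi$ be the distance from $\Ver_\beta$ and $u(t)=S(t)\one_\beta$. For $z>0$,
\[
\frac d{dt}\|e^{z\psi}u\|_2^2=-2\,\mathfrak a(u,e^{2z\psi}u)\le Cz^2\|e^{z\psi}u\|_2^2 .
\]
Hence $0\le P_{\alpha\beta}(t)\le\inf_z e^{-z+Cz^2t}= e^{-c/t}$. Finally, Taylor's formula gives
$|P'_{\alpha\beta}(t)|\le\delta^{-1}(P_{\alpha\beta}(t+\delta)+P_{\alpha\beta}(t))+C\delta t^{-3/2}$. We take $\delta=te^{-c/(4t)}$ and then decrease $c$.
\end{proof}

For $\sigma\in H$, let $S(t)\sigma$, when it acts on the noise, denote the operator with kernel $p_t(x,y)\sigma(y)$. Its Hilbert--Schmidt norm satisfies
\begin{equation}\label{EQN:HS}
\|S(t)\sigma\|_{HS}^2=\int p_{2t}(y,y)\sigma(y)^2\,\mm(dy)\le Ct^{-1/2}\|\sigma_E\|_2^2+|\sigma_V|^2 .
\end{equation}
For a predictable process $\sigma$ we put $Z_\sigma(t):=\int_0^tS(t-s)\sigma(s)\,dW(s)$.

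\begin{Proposition}\label{PRO:Z}
For $q\ge8$,
\begin{align}
\EE\sup_{s\le t}\|Z_\sigma(s)\|_2^q&\le C_q\,t^{q/4-1}\,\EE\int_0^t\|\sigma_E\|_2^q\,ds+C_q\,\EE\Big(\int_0^t|\sigma_V|^2ds\Big)^{q/2},\label{EQN:Z2}\\
\EE\sup_{s\le t}\|Z_\sigma(s)\|_\infty^q&\le C_q\,\EE\int_0^t\|\sigma\|_\infty^q\,ds .\label{EQN:Zinf}
\end{align}
If the right-hand side is finite, $Z_\sigma$ has continuous paths in $H$, resp.\ in $C(\GG)$.
\end{Proposition}

\begin{proof}
The vertex part of \eqref{EQN:Z2} is the Burkholder inequality for convolutions with a contraction semigroup on a Hilbert space, see \cite{HS}. For the rest we use the factorization formula \cite{DaZ},
\[
Z_\sigma(s)=C\int_0^s(s-v)^{-4/5}S(s-v)Y(v)\,dv,\qquad Y(v)=\int_0^v(v-v')^{-1/5}S(v-v')\sigma(v')\,dW(v').
\]
If $\sigma_V=0$, then \eqref{EQN:HS} and the inequalities of Burkholder and Young give $\EE\int_0^t\|Y\|_2^q\le Ct^{q/20}\,\EE\int_0^t\|\sigma\|_2^q$. H\"older's inequality gives $\sup_{s\le t}\|Z_\sigma\|_2^q\le Ct^{q/5-1}\int_0^t\|Y\|_2^q$. This proves \eqref{EQN:Z2}.

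Applying Burkholder's inequality at each point of $\GG$ instead, we get $\EE\int_0^t\|Y\|_q^q\le C\,\EE\int_0^t\|\sigma\|_\infty^q$. The operator $S(t)$ maps $L^q$ to $C(\GG)$ with norm at most $Ct^{-1/(2q)}$, and $\frac45+\frac1{2q}<1-\frac1q$. So H\"older's inequality proves \eqref{EQN:Zinf}. Continuity follows from the factorization formula.
\end{proof}

For $h\ge1$, let $\pi_h$ be the function equal to $\sqrt h$ on the edges and to $h$ at the vertices. A noise coefficient with slope $\pi_h$ acts on the time scale $h^{-2}$ on both parts of the graph. The next result adapts the method of \cite[Sec.~1.1 and Prop.~2.1]{LXY}. Its first step is the usual proof of comparison theorems, see \cite{Kot}.

\begin{Proposition}\label{PRO:Lin}
There is a constant $C_0$, depending only on $\GG$ and the $c_j$, with the following property. Let $h\ge1$, $h^{-2}\le t\le1$ and $\varepsilon\ge0$. Let $\Theta,\xi,\zeta$ be predictable fields and $w_0$ an $\FF_0$-measurable variable, such that
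\[
|\Theta|\le\pi_h,\qquad|\xi|\le\varepsilon\pi_h,\qquad\EE\|w_0\|_2^8+\EE\int_0^t\|\zeta\|_2^8\,ds<\infty .
\]
Then the solution of
\[
w(s)=S(s)w_0+\int_0^sS(s-v)\zeta(v)\,dv+Z_{\Theta w+\xi}(s)
\]
satisfies, for every stopping time $\vartheta\le t$,
\begin{equation}\label{EQN:Lin}
\EE\big[\|w(\vartheta)\|_1\,\big|\,\FF_0\big]\le\|w_0\|_1+\EE\Big[\int_0^t\|\zeta\|_1\,ds\,\Big|\,\FF_0\Big]+C_0\,\varepsilon h^2t .
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{EQN:Z2} and the contraction principle there is a unique solution in $L^8(\Omega;C([0,t];H))$. Since we may condition $\PP$ on any non-null event of $\FF_0$, it suffices to prove \eqref{EQN:Lin} with ordinary expectations.

\emph{Step 1. If $\xi=0$ and $w_0,\zeta\ge0$, then $w\ge0$.} Let $\Pi_l$ project onto the first $l$ elements of an orthonormal basis of $H$ made of bounded functions. Replace $W$ by $\Pi_lW$, and $A$ by the bounded operator $A_N=N(S(1/N)-I)$. The resulting solution $y$ is a real semimartingale at $\mm$-almost every point. Positivity and contractivity of $S$ give $\langle y^-,A_Ny\rangle\ge0$. It\^o's formula therefore yields $\EE\|y^-(s)\|_2^2\le C_{l,h}\int_0^s\EE\|y^-\|_2^2$, so that $y\ge0$.

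The contractions $e^{sA_N}$ converge strongly to $S(s)$. By Gronwall's lemma, $y(s)$ converges in mean square to $w^l(s)$, where $w^l$ is the solution with generator $A$ and noise $\Pi_lW$. By \eqref{EQN:HS},
\[
\EE\|w^l(s)-w(s)\|_2^2\le C_h\int_0^s\frac{\EE\|w^l(v)-w(v)\|_2^2}{\sqrt{s-v}}\,dv+2\,\EE\int_0^s\|S(s-v)(\Theta w)(v)(I-\Pi_l)\|_{HS}^2\,dv .
\]
The last term tends to zero boundedly. Hence $w^l(s)\to w(s)$, and $w\ge0$.

\emph{Step 2. The case $\xi=0$.} By Step 1 and linearity, $|w|\le\bar w$, where $\bar w$ is the solution with data $|w_0|$ and $|\zeta|$. Since $S(s)1=1$, the process $\langle\bar w(s),1\rangle-\int_0^s\|\zeta\|_1$ is a martingale. Optional stopping gives \eqref{EQN:Lin} without its last term.

\emph{Step 3. The case $w_0=0$, $\zeta=0$.} Divide $[0,t]$ into $\lceil h^2t/c\rceil$ intervals $I$ of length $\tau\le ch^{-2}$. Then $w=\sum_Iw_I$, where $w_I$ is the solution with $\xi\one_I$ in place of $\xi$. The process $w_I$ vanishes before $I$, and by \eqref{EQN:Z2}
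\[
\EE\sup_I\|w_I\|_2^8\le C(\tau^2h^4+\tau^4h^8)\Big(\EE\sup_I\|w_I\|_2^8+\varepsilon^8\Big).
\]
For $c$ small enough this gives $\EE\sup_I\|w_I\|_1\le C\varepsilon$. After $I$, Step 2 applies to $w_I$, so $\EE\|w_I(\vartheta)\|_1\le2C\varepsilon$. As $h^2t\ge1$, there are at most $Ch^2t$ intervals. Summing over them, and adding the solution of Step 2, we obtain the claim.
\end{proof}

\section{The perturbed stochastic problem}\label{SEC:Sto}

We now turn to \eqref{EQN:Sys}. All coefficients may depend on $\omega\in\Omega$. They are taken jointly measurable, for the predictable $\sigma$-field in $(\omega,t)$ and the Borel $\sigma$-field in the other variables.

\begin{Assumptions}\label{ASS:2}
There is $L>0$ such that $|f_j(t,x,0)|$, $|g_j(t,x,0)|$ and $|\tilde g_\alpha(t,0,0)|$ are at most $L$, and for all $y,y'\in\RR$ and $\eta,\eta'\in L^2(\nu;\RR^n)$,
\begin{description}
\item[(i)] $|f_j(t,x,y)-f_j(t,x,y')|\le L|y-y'|$;
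\item[(ii)] $|g_j(t,x,y)-g_j(t,x,y')|^2\le|y-y'|\,\rho(|y-y'|)$;
\item[(iii)] $|\tilde g_\alpha(t,y,\eta)-\tilde g_\alpha(t,y',\eta')|\le\rho(|y-y'|)+\|\eta-\eta'\|_\nu$.
\end{description}
\end{Assumptions}

Given a continuous $H$-valued process $X=(u,d)$, extend $d$ by $\eta^0$ and set
\[
F^X(t):=\big((f_j(t,\cdot,u_j(t)))_j,\ D(t)\big),\qquad
\sigma^X(t):=\big((g_j(t,\cdot,u_j(t)))_j,\ (\tilde g_\alpha(t,d^\alpha(t),d_t))_\alpha\big).
\]
By Fubini's theorem, the function $\psi(t):=1+\big(\int_{\{\theta<-t\}}|\eta^0(t+\theta)|^2(\nu+|\mu|)(d\theta)\big)^{1/2}$ is locally square integrable. Thus $F^X$ and $\sigma^X$ are defined for almost every $t$, and
\begin{equation}\label{EQN:Growth}
\|F^X_E\|_2+\|\sigma^X_E\|_2\le C(1+\|X(t)\|_2),\qquad|F^X_V|+|\sigma^X_V|\le C\big(\psi(t)+\sup_{s\le t}\|X(s)\|_2\big).
\end{equation}

\begin{Definition}
A \emph{mild solution} of \eqref{EQN:Sys} is a continuous adapted $H$-valued process $X$ such that
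\begin{equation}\label{EQN:Mild}
X(t)=S(t)X_0+\int_0^tS(t-s)F^X(s)\,ds+Z_{\sigma^X}(t),\qquad t\ge0 .
\end{equation}
For $\varepsilon\le1$, an \emph{$\varepsilon$-solution} is a mild solution of a system obtained from \eqref{EQN:Sys} by changing each $g_j$ and $\tilde g_\alpha$ by at most $\varepsilon$ in the supremum norm.
\end{Definition}

By \eqref{EQN:Z2}, \eqref{EQN:Growth}, stopping and Gronwall's lemma, all $\varepsilon$-solutions satisfy
\begin{equation}\label{EQN:Mom}
\EE\sup_{t\le T}\|X(t)\|_2^q\le C_{q,T},\qquad q,T<\infty .
\end{equation}
The following stability property gives both uniqueness and existence.

\begin{Proposition}\label{PRO:Stab}
Suppose that Assumptions \ref{ASS:1} and \ref{ASS:2} and condition \eqref{EQN:Test} hold. For all $T,\kappa>0$ there is $\varepsilon>0$ such that any two $\varepsilon$-solutions $X,X'$, with the same data and the same noise, satisfy
\[
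\PP\Big(\sup_{t\le T}\|X(t)-X'(t)\|_1>\kappa\Big)\le\kappa .
\]
\end{Proposition}

\begin{proof}
Put $w=X-X'$, and let $\Delta$ be its vertex part, extended by zero to negative times. Note that $|\Delta|\le\|w\|_1$. Let $\zeta$ and $\Sigma$ be the differences of the drifts and of the noise coefficients along the two solutions. Then $\|\zeta(t)\|_1\le L_1\sup_{s\le t}\|w(s)\|_1$, with $L_1=L+\max|b_\alpha|+|\mu|([-r,0])$.

\emph{Step 1. The scales.} Fix $0<c_0\le\min\{1,\lambda(1)\}$ with $4L_1c_0/\lambda(1)\le\frac13$ and $16C_0c_0\le\frac13$. After multiplying $\rho$ by a constant, we may assume that $h_\rho\ge k(0)/c_0$. For $i\ge0$ put
\[
x_i=4^{-i},\qquad\delta_i=x_i^{2/(2\gamma-1)},\qquad h_i=h_\rho(\delta_i),\qquad\lambda_i=\lambda(h_i),\qquad t_i=c_0/\lambda_i .
\]
The sequence $t_i$ is non-increasing. Since $\lambda(1)\le\lambda_i\le h_ik(0)\le c_0h_i^2$, we have $h_i^{-2}\le t_i\le1$. The part of the integral \eqref{EQN:Test} over $[\delta_{i+1},\delta_i]$ is at most $C/\lambda_i$, so $\sum_it_i=\infty$. Finally $\delta_ih_i^2\le C\delta_i^{2\gamma-1}=Cx_i^2$. We can therefore fix $i_0$ such that $x_{i_0}\le\kappa$ and $2C_0\delta_ih_i^2\le x_i/3$ for $i>i_0$.

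Let $N>i_0$ and $\varepsilon=\delta_N/2$. Set $T_i=0$ for $i\ge N$, and for $i=N,\dots,i_0+1$ define
\[
T_{i-1}:=(T_i+t_i)\wedge\inf\{t\ge T_i:\|w(t)\|_1\ge x_{i-1}\}.
\]
By continuity, $\|w\|_1\le x_i$ on $[0,T_i]$ for every $i\ge i_0$.

\emph{Step 2. The past decays exponentially.} Let $i_0<i\le N$, $s\le T_{i-1}$, $\theta\in[-r,0]$ and $l=\lfloor|\theta|/t_i\rfloor$. All steps up to time $T_{i-1}$ last at most $t_i$, so $s+\theta\le T_{i-1}-lt_i\le T_{i-1+l}$. Hence
\[
|\Delta(s+\theta)|\le x_{i-1+l}\le16x_i\,4^{\theta/t_i}\le16x_ie^{\lambda_i\theta},
\]
and consequently
\begin{equation}\label{EQN:Past}
\|\Delta_s\|_\nu\le16x_ik(\lambda_i)=16x_i\lambda_i/h_i .
\end{equation}

\emph{Step 3. One step.} By Assumptions \ref{ASS:2}, \eqref{EQN:rho} and \eqref{EQN:Past}, on $[T_i,T_{i-1}]$ we have
\[
|\Sigma|\le\pi_{h_i}(|w|+\varepsilon_i),\qquad\varepsilon_i:=2\delta_i+16x_i\lambda_i/h_i^2 .
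\]
Thus $\Sigma=\Theta w+\xi$, where
\[
\Theta=\frac{\Sigma\operatorname{sgn}w}{|w|+\varepsilon_i},\qquad\xi=\frac{\varepsilon_i\Sigma}{|w|+\varepsilon_i}
\]
satisfy $|\Theta|\le\pi_{h_i}$ and $|\xi|\le\varepsilon_i\pi_{h_i}$. Set $\Theta$, $\xi$ and $\zeta$ equal to zero after $T_{i-1}$, and apply Proposition \ref{PRO:Lin} from time $T_i$. Its moment hypothesis holds by \eqref{EQN:Mom}. We get
\[
\EE\big[\|w(T_{i-1})\|_1\,\big|\,\FF_{T_i}\big]\le x_i+4L_1x_it_i+2C_0\delta_ih_i^2+16C_0c_0x_i\le2x_i .
\]
If $T_{i-1}<T_i+t_i$, then $\|w(T_{i-1})\|_1=4x_i$. By Markov's inequality, $T_{i-1}-T_i=t_i$ with conditional probability at least $\frac12$. Therefore
\[
\EE\big[e^{-(T_{i-1}-T_i)}\,\big|\,\FF_{T_i}\big]\le\tfrac12(1+e^{-t_i})\le e^{-t_i/4}.
\]
Iterating this bound gives
\[
\PP\Big(\sup_{t\le T}\|w(t)\|_1>\kappa\Big)\le\PP(T_{i_0}<T)\le\exp\Big(T-\frac14\sum_{i=i_0+1}^Nt_i\Big),
\]
which is at most $\kappa$ for $N$ large.
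\end{proof}

We can now state the sufficiency half of our main result.

\begin{Theorem}\label{THM:Suff}
Suppose that Assumptions \ref{ASS:1} and \ref{ASS:2} and condition \eqref{EQN:Test} hold. Then, on the given filtered space and for the given noise, \eqref{EQN:Sys} has a mild solution. It is unique up to indistinguishability, and it belongs to $L^q(\Omega;C([0,T];H))$ for all finite $q$ and $T$. If the coefficients are deterministic, it is adapted to the augmented filtration of $W$.
\end{Theorem}

\begin{proof}
Uniqueness follows from Proposition \ref{PRO:Stab}, and the moment bounds are \eqref{EQN:Mom}.

For existence, replace $g_j$ and $\tilde g_\alpha$ by their averages over $[y,y+\varepsilon]$ in the variable $y$. The new coefficients are Lipschitz, and differ from the old ones by at most $\rho(\varepsilon)$. By \eqref{EQN:Z2} and Picard iteration, the corresponding system has a mild solution $X^\varepsilon$. It is adapted to the augmented filtration of $W$ if the coefficients are deterministic.

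Let $w=X^\varepsilon-X^{\varepsilon'}$ and $\varepsilon,\varepsilon'\to0$. Proposition \ref{PRO:Stab} and \eqref{EQN:Mom} show that $\sup_{t\le T}\|w(t)\|_1\to0$ in every $L^q(\Omega)$, $q<\infty$. In particular the vertex values converge uniformly. For $0<s<t\le T$, we use \eqref{EQN:Mild} on $[t-s,t]$, together with $\|S(s)\|_{1\to2}\le Cs^{-1/4}$, \eqref{EQN:HS} and \eqref{EQN:Growth}, to get
\[
\EE\|w(t)\|_2^2\le Cs^{-1/2}\,\EE\|w(t-s)\|_1^2+C\sqrt s+C\int_{t-s}^t\psi^2\,dv .
\]
Letting first $\varepsilon,\varepsilon'\to0$ and then $s\to0$ gives $\EE\|w(t)\|_2^2\to0$. By \eqref{EQN:Mom}, also $\EE\int_0^T\|w\|_2^8\,dt\to0$.

For every $\delta>0$ we have $\sqrt{y\rho(y)}\le\rho(y)\le h_\rho(\delta)y+\rho(\delta)$. Hence the differences of the drifts and of the noise coefficients along $X^\varepsilon$ and $X^{\varepsilon'}$ tend to zero in $L^8(\Omega\times[0,T];H)$. By \eqref{EQN:Z2}, the family $X^\varepsilon$ is Cauchy in $L^8(\Omega;C([0,T];H))$. The same bounds allow us to pass to the limit in \eqref{EQN:Mild}.
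\end{proof}

\begin{Remark}
The setting of \cite{CDP} corresponds to $\rho(x)=Cx$, with $\nu$ a multiple of Lebesgue measure, and then \eqref{EQN:Test} is obvious. Boundedness of the coefficients and the sign condition on the $b_\alpha$ assumed there are not needed. By continuity of translations, the triple $(u,d,d_t)$ belongs to $L^q(\Omega;C([0,T];H\times L^2(-r,0;\RR^n)))$. This is the lifted process considered in \cite{CDP}; see \cite{BP,CG} for the correspondence between a delay equation and its lift.
\end{Remark}

\subsection{Existence and uniqueness with polynomial reaction terms}

For continuous data the hypotheses can be localized. The following ones include the odd polynomials with negative leading coefficient considered, without delay, in \cite{KS}.

\begin{Assumptions}\label{ASS:3}
For every $R>0$, the inequalities (i)--(iii) of Assumptions \ref{ASS:2} hold for $|y|,|y'|,\|\eta\|_\nu,\|\eta'\|_\nu\le R$, with their right-hand sides multiplied by a constant $C_R$. Moreover $|f_j(t,x,0)|\le L$ and
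\[
yf_j(t,x,y)\le L(1+y^2),\quad|g_j(t,x,y)|\le L(1+|y|),\quad|\tilde g_\alpha(t,y,\eta)|\le L(1+|y|+\|\eta\|_\nu).
\]
\end{Assumptions}

\begin{Theorem}\label{THM:Loc}
Suppose that Assumptions \ref{ASS:1} and \ref{ASS:3} and condition \eqref{EQN:Test} hold, that $X_0\in C(\GG)$, and that $\eta^0$ is bounded. Then \eqref{EQN:Sys} has a unique mild solution with continuous paths in $C(\GG)$, and $\EE\sup_{t\le T}\|X(t)\|_\infty^q<\infty$ for all finite $q$ and $T$.
\end{Theorem}

\begin{proof}
Compose the coefficients with the projections of $y$ and $\eta$ onto the balls of radius $R\ge1$. Theorem \ref{THM:Suff}, applied with multiples of $\rho$ and $\nu$, gives a solution $X=X^R$ of the truncated system. Let $F$ be its drift and $Z$ its stochastic convolution. The truncated coefficients are bounded, so $X$ is continuous in $C(\GG)$ by Propositions \ref{PRO:S} and \ref{PRO:Z}.

We bound $X$ linearly in terms of $Z$, in the spirit of \cite{Sal}. The difference $V=X-Z$ is the variational solution of $\dot V=AV+F$, $V(0)=X_0$. Put $Y(s)=1+\sup|\eta^0|+\sup_{v\le s}\|X(v)\|_\infty$. There is $C_1$, independent of $R$, such that $F\le C_1Y$ wherever $X>1$. Fix $t\le T$ and let
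\[
\bar V(s):=1+\|X_0\|_\infty+\sup_{v\le t}\|Z(v)\|_\infty+C_1\int_0^sY\,dv,\qquad s\le t .
\]
On the set $\{V>\bar V\}$ we have $X>1$. Therefore
\[
\frac12\frac d{ds}\|(V-\bar V)^+\|_2^2\le\langle F-C_1Y,(V-\bar V)^+\rangle\le0 ,
\]
so $V\le\bar V$. In the same way $V\ge-\bar V$. By \eqref{EQN:Zinf}, $\EE Y(t)^q\le C+C\int_0^t\EE Y^q\,ds$ for $q\ge8$. Thus $\EE Y(T)^q$ is bounded uniformly in $R$.

Two processes which solve the same truncated system up to a stopping time agree up to that time. Indeed, set $f,g,\tilde g$ equal to zero afterwards, continue both processes by the remaining linear equation, and apply Theorem \ref{THM:Suff}. Hence the $X^R$ are consistent until the truncation becomes active, and by the moment bound this time tends to infinity with $R$. Existence, uniqueness and the stated bound follow.
\end{proof}

\section{On the necessity of the integral condition}\label{SEC:Nec}

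In this section $f=g=0$, $X_0=0$ and $\eta^0=0$. The graph and $c_j,b_\alpha,\mu$ are arbitrary, subject to Assumptions \ref{ASS:1}.

Given a continuous $\RR^n$-valued path $M$ with $M(0)=0$, let $d=\Psi(M)$ be the unique continuous solution, vanishing for negative times, of the Volterra equation
\begin{equation}\label{EQN:Vol}
d=\widetilde M+P'*\widetilde M,\qquad\widetilde M(t):=M(t)+\int_0^tD(s)\,ds ,
\end{equation}
with $D$ as in \eqref{EQN:D}. The map $\Psi$ is linear, non-anticipating and invariant under time shifts. If $M$ is a martingale, integration by parts turns \eqref{EQN:Vol} into $d(t)=\int_0^tP(t-s)\,d\widetilde M(s)$. Consequently, if $dM^\alpha=\tilde g_\alpha(t,d^\alpha(t),d_t)\,dB_\alpha$ for all $\alpha$, then
\[
X(t)=\sum_\alpha\int_0^tS(t-s)\one_\alpha\,d\widetilde M^\alpha(s)
\]
is a mild solution of \eqref{EQN:Sys} with vertex part $d$. We write $M^*(t):=\max_\alpha\sup_{s\le t}|M^\alpha(s)|$, and likewise for other paths.

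\begin{Lemma}\label{LEM:Psi}
Let $d=\Psi(M)$ and $R=d-M$. For $0\le t'\le t\le2$:
\begin{description}
\item[(a)] $C^{-1}M^*(t)\le d^*(t)\le CM^*(t)$;
\item[(b)] $|R(t)-R(t')|\le C\sqrt{t-t'}\,d^*(t)$;
\item[(c)] if only the component $M^\alpha$ is non-zero, then $|d^\beta(t)|\le Ce^{-c/t}M^*(t)$ for $\beta\ne\alpha$.
\end{description}
\end{Lemma}

\begin{proof}
By \eqref{EQN:P} and the singular Gronwall lemma, $d^*$ and $\widetilde M^*$ are comparable. Since $|D|\le Cd^*$, Gronwall's lemma gives (a). Next, $R=\int_0^\cdot D+P'*\widetilde M$, and by \eqref{EQN:P}
\begin{equation}\label{EQN:Shift}
\int_0^\delta|P'(v)|\,dv+\int_0^2|P'(v+\delta)-P'(v)|\,dv\le C\sqrt\delta,\qquad0<\delta\le2 .
\end{equation}
This proves (b). For (c), put $y(t)=\max_{\beta\ne\alpha}\sup_{s\le t}|d^\beta(s)|$. Since $D^\beta$ involves only $d^\beta$, we have $|\widetilde M^\beta(t)|\le C\int_0^ty$ for $\beta\ne\alpha$. The last bound in \eqref{EQN:P} then gives $y(t)\le C\int_0^ty+Ce^{-c/t}M^*(t)$, and Gronwall's lemma applies.
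\end{proof}

A non-zero solution will leave zero by climbing through a sequence of levels $\ell_i$.

\begin{Definition}\label{DEF:Ladder}
A \emph{ladder} consists of sequences $\ell_i\in(0,1]$, $s_i\ge0$, $\tau_i>0$ and positive integers $J_i$, defined for large $i$, such that, with $h_i:=h_\rho(\ell_i)$ and $G_i:=\ell_i/\ell_{i+1}$,
\begin{description}
\item[(L1)] $G_i\ge2$ and $\tau_ih_iK(s_i)\ge4000\,G_i$;
\item[(L2)] $\sum_i(s_i+\tau_i+2^{-J_i})<\infty$;
\item[(L3)] $\tau_i\,(J_i^3+J_i\log G_i+\log h_i)\to0$.
\end{description}
\end{Definition}

\begin{Proposition}\label{PRO:Ladder}
Suppose that a ladder exists. Then there are a filtered space, a noise, and bounded coefficients $\tilde g_\alpha$ satisfying Assumptions \ref{ASS:2} with $\tilde g_\alpha(t,0,0)=0$, such that \eqref{EQN:Sys} has a mild solution different from the solution $X\equiv0$. If $\sum_iJ_i\tau_i<\infty$, the coefficients can be taken deterministic.
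\end{Proposition}

\begin{proof}
We only use indices $i\ge i_0$, with $i_0$ large. The constants, and the choice of $i_0$, do not depend on the index $N$ below. Put
\[
a_i=\tfrac14K(s_i)\ell_{i+1},\qquad\kappa_i=\frac{\ell_i}{20J_i},\qquad\ell_{i,j}=\ell_i-10(j-1)\kappa_i\quad(1\le j\le J_i+1),
\]
so that $\ell_i/2\le\ell_{i,j}\le\ell_i$. By (L1) we have $h_i\ge c/\tau_i\to\infty$. Together with (L3), this gives
\begin{equation}\label{EQN:Par}
a_ih_i\ge1000\,\ell_i/\tau_i\ge\ell_i,\qquad\tau_ih_i^2\kappa_i^2/\ell_i^2\to\infty .
\end{equation}
For $y\in\RR$ and $a\ge0$ define
\[
\sigma_{i,j}(y,a):=\min\{a+h_i|y|,\ h_i(\ell_{i,j}-|y|)^+\}.
\]
This function is $1$-Lipschitz in $a$. It is $h_i$-Lipschitz in $y$ and takes values in $[0,\rho(\ell_i)]$, so by concavity it has modulus $\rho$ in $y$.

\emph{Step 1. The approximating processes.} Fix $N>i_0$. We construct a martingale $M=M^N$, and $d=\Psi(M)$, in consecutive \emph{stages} $i=N,N-1,\dots,i_0$. The active vertex of stage $i$ has index $\alpha(i)=1$ for odd $i$ and $\alpha(i)=2$ for even $i$. The stage consists of a pause of length $s_i$, followed by at most $J_i$ \emph{trials}, each of length $\tau_i$. During trial $j$, with $\alpha=\alpha(i)$,
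\begin{equation}\label{EQN:Trial}
dM^\alpha=\sigma_{i,j}\big(d^\alpha(t),\,a_i\wedge\|d_t\|_\nu\big)\,dB_\alpha ,
\end{equation}
except that in stage $N$ the second argument is $a_N$. The other components of $M$ are constant, and $M$ is constant outside the trials. By Lemma \ref{LEM:Psi}(a), the coefficient in \eqref{EQN:Trial} is a Lipschitz functional of the path of $M$, so $M$ is well defined.

Trial $j$ \emph{succeeds} if $|d^\alpha|\ge\ell_{i,j+1}+\kappa_i$ at its end. A stage succeeds if one of its trials does. We use one of two schedules.
\begin{itemize}
\item \emph{Fixed schedule}, if $\sum J_i\tau_i<\infty$. All trials are run, and stage $i$ starts at time $\sum_{l>i}(s_l+J_l\tau_l)$.
\item \emph{Random schedule}, otherwise. Stage $N$ starts at time $0$, and a stage ends with its first successful trial. If a stage fails, or ends after time $1$, no further stage is run.
\end{itemize}
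Stage $i$ lasts at most $u_i:=s_i+J_i\tau_i$, and $u_i\to0$. For $i_0$ large, in either schedule, $M$ is constant after time $2$.

\emph{Step 2. Pathwise bounds.} We claim that $d^*\le2\ell_i$ until the end of stage $i$. By induction, $d^*\le2\ell_{i+1}\le\ell_i$ at its start. Within the stage, each $M^\beta$ is constant on every interval on which $|d^\beta|\ge\ell_i$. Thus, as long as $d^*\le2\ell_i$, Lemma \ref{LEM:Psi}(b) gives $|d^\beta|\le\ell_i+C\ell_i\sqrt{u_i}<2\ell_i$. The claim follows by continuity.

Consequently $M^*\le C\ell_i$ during stage $i$. By (L3), the oscillation of $R=d-M$ over all the trials of the stage satisfies
\begin{equation}\label{EQN:Osc}
\operatorname{osc}R\le C\ell_i\sqrt{J_i\tau_i}<\kappa_i .
\end{equation}
Suppose that trial $j$ succeeds. In the later trials the noise vanishes while $|d^\alpha|\ge\ell_{i,j+1}$, and by \eqref{EQN:Osc} $|d^\alpha|$ never comes down to this value. So at the end of a successful stage $|d^{\alpha(i)}|\ge\ell_i/2$.

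\emph{Step 3. If stage $i+1$ succeeded, then $\|d_t\|_\nu\ge a_i$ during the trials of stage $i$.} Let $t_1$ be the start of stage $i$ and $\beta=\alpha(i+1)$. Write $M=M(\cdot\wedge t_1)+\widehat M$. By Lemma \ref{LEM:Psi}(a) and (b), the path $\Psi(M(\cdot\wedge t_1))$ changes by at most $C\ell_{i+1}\sqrt{u_i}$ during stage $i$. The path $\widehat M$ vanishes up to time $t_1+s_i$, and during the stage only its component $\alpha(i)\ne\beta$ moves. By Lemma \ref{LEM:Psi}(c) and (L3),
\[
|\Psi(\widehat M)^\beta|\le C\ell_{i+1}\exp\Big(\log G_i-\frac c{J_i\tau_i}\Big)=o(\ell_{i+1}).
\]
Hence $|d^\beta|\ge\ell_{i+1}/4$ throughout stage $i$. If $t$ belongs to a trial, the interval $[t-s_i,t]$ lies in the stage, and so $\|d_t\|_\nu\ge K(s_i)\ell_{i+1}/4=a_i$.

\emph{Step 4. If $i=N$, or if stage $i+1$ succeeded, each trial of stage $i$ succeeds with conditional probability at least $\frac12$.} Let $t_0$ be the start of trial $j$. We condition on $\FF_{t_0}$ and write $\ell,h,a,\kappa,\tau,\alpha$ without the index $i$. By Step 3, the noise coefficient in \eqref{EQN:Trial} is $\sigma=\sigma_{i,j}(d^\alpha,a)$. With $p=P_{\alpha\alpha}$, during the trial we have
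\[
d^\alpha(t)=U(t)+\int_{t_0}^tp(t-s)\,dM^\alpha(s),
\]
where $U(t)$ is the component $\alpha$ of
\[
P(t-t_0)M(t_0)+\int_0^{t_0}P'(t-s)M(s)\,ds+\int_0^tP(t-s)D(s)\,ds .
\]
By \eqref{EQN:P} and Step 2, $|U'(t)|\le C\ell(t-t_0)^{-1/2}$.

The singularity of $p'$ prevents us from applying It\^o's formula to $d^\alpha$. We therefore take $\varepsilon=h^{-6}$ and set
\[
Y(t):=U(t)+\int_{t_0}^tp(\varepsilon+t-s)\,dM^\alpha(s).
\]
Integration by parts, \eqref{EQN:Shift} and \eqref{EQN:Par} give $|Y-d^\alpha|\le C\ell h^{-3}\le\ell h^{-2}\le a/h$. In particular $|Y|\le3\ell$. By the stochastic Fubini theorem,
\[
dY=p(\varepsilon)\,dM^\alpha+(U'+Q)\,dt,\qquad Q(t):=\int_{t_0}^tp'(\varepsilon+t-s)\,dM^\alpha(s).
\]
Now $\int_0^\tau p'(\varepsilon+v)^2dv\le C\log h$ and $|M^\alpha|\le C\ell$. So the It\^o isometry gives $\EE\int_{t_0}^{t_0+\tau}Q^2\,dt\le C\ell^2\log h$, and by (L3)
\begin{equation}\label{EQN:Drift}
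\EE\int_{t_0}^{t_0+\tau}|U'+Q|\,dt\le C\ell\sqrt{\tau\log h}=o(\ell).
\end{equation}

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''(y)=\frac{ah}{(a+h|y|)^2}+\frac2\ell .
\]
On $[-3\ell,3\ell]$ we have $0\le\varphi\le12\ell$ and $|\varphi'|\le7$. Let $\vartheta$ be the first time in the trial at which $|d^\alpha|\ge\ell_{i,j}-\kappa$, or $t_0+\tau$ if there is none. Before $\vartheta$, either $\sigma=a+h|d^\alpha|\ge\frac12(a+h|Y|)$, or $\sigma\ge h\kappa$. By \eqref{EQN:Par},
\[
\varphi''(Y)\sigma^2\ge\min\{ah/4,\ 2h^2\kappa^2/\ell\}\ge250\,\ell/\tau .
\]
Since $p(\varepsilon)^2\ge\frac12$, It\^o's formula and \eqref{EQN:Drift} yield
\[
\frac{250\,\ell}{4\tau}\,\EE(\vartheta-t_0)\le13\ell .
\]
Hence $\vartheta<t_0+\tau$ with probability at least $\frac34$.

On this event suppose that $d^\alpha(\vartheta)\ge\ell_{i,j}-\kappa$, the other sign being treated in the same way. We claim that $M^\alpha(t)-M^\alpha(\vartheta)\le2\kappa$ for the rest of the trial. At times when $d^\alpha(t)\le\ell_{i,j}$ this follows from \eqref{EQN:Osc}, and $M^\alpha$ is constant while $d^\alpha>\ell_{i,j}$.

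Thus $2\kappa-M^\alpha(t_0+\tau)+M^\alpha(\vartheta)$ is non-negative, and its mean given $\FF_\vartheta$ is $2\kappa$. It is less than $8\kappa$ with conditional probability at least $\frac34$. In that case \eqref{EQN:Osc} gives $d^\alpha(t_0+\tau)\ge\ell_{i,j}-8\kappa$, and the trial succeeds. As $(\frac34)^2>\frac12$, Step 4 is proved.

\emph{Step 5. Passage to the limit.} By Step 4, the probability that some stage fails is at most $\sum_{i\ge i_0}2^{-J_i}$. In the random schedule the expected total duration is at most $\sum_{i\ge i_0}(s_i+2\tau_i)$, and this sum also bounds the probability of passing time $1$. By (L2) and Step 2, for $i_0$ large and every $N$,
\begin{equation}\label{EQN:Nonzero}
\PP\big(d^*(2)\ge\ell_{i_0}/2\big)\ge\tfrac12 .
\end{equation}

The noise coefficients of the martingales $M^N$ are bounded by $\rho(1)$. Their laws on $C([0,2];\RR^n)$ are therefore tight, with uniformly bounded moments of every order. Let $M$ be a weak limit point, extended as a constant after time $2$, and let $d=\Psi(M)$. The event in \eqref{EQN:Nonzero} is closed, so \eqref{EQN:Nonzero} holds in the limit. The processes $M^\alpha$ and $M^\alpha M^\beta$, $\alpha\ne\beta$, are martingales in the filtration of $M$.

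In the fixed schedule, set
\[
\tilde g_\alpha(t,y,\eta):=\sigma_{i,j}(y,a_i\wedge\|\eta\|_\nu)
\]
if $t$ lies in trial $j$ of a stage $i\ge i_0$ and $\alpha=\alpha(i)$, and $\tilde g_\alpha:=0$ otherwise. This function is deterministic and does not depend on $N$. Along $M^N$ it differs from the actual noise coefficient by at most $a_N$, and $a_N\to0$. For each $t$, $\tilde g_\alpha(t,d^\alpha(t),d_t)$ is a bounded continuous functional of $M$. Hence $(M^\alpha)^2-\int_0^\cdot\tilde g_\alpha(t,d^\alpha(t),d_t)^2dt$ is a martingale in the limit.

In the random schedule, consider the bounded continuous functional
\[
\Gamma_\alpha(t):=\min\{\rho(1),\ \rho(|d^\alpha(t)|)+\|d_t\|_\nu\}.
\]
Along $M^N$, the process $\int_0^\cdot(\Gamma_\alpha+a_N)^2dt-(M^\alpha)^2$ is a submartingale. In the limit, so is $\int_0^\cdot\Gamma_\alpha^2\,dt-(M^\alpha)^2$. Thus $\langle M^\alpha\rangle=\int_0^\cdot\bar\sigma_\alpha^2\,dt$ for a predictable process with $0\le\bar\sigma_\alpha\le\Gamma_\alpha$. We set
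\[
\tilde g_\alpha(t,y,\eta):=\min\{\bar\sigma_\alpha(t),\ \rho(|y|)+\|\eta\|_\nu\}.
\]
This function has modulus $\rho$ in $y$, because $\rho$ is subadditive.

In both cases $\tilde g_\alpha$ is bounded, vanishes at $(y,\eta)=(0,0)$ and satisfies Assumptions \ref{ASS:2}. Moreover
\[
d\langle M^\alpha,M^\beta\rangle=\delta_{\alpha\beta}\,\tilde g_\alpha(t,d^\alpha(t),d_t)^2\,dt .
\]
By the representation theorem for continuous martingales \cite[Th.~3.4.2]{KaS}, on an extension of the probability space there are independent Brownian motions $B_\alpha$ with $dM^\alpha=\tilde g_\alpha(t,d^\alpha(t),d_t)\,dB_\alpha$. Adding independent edge noises, we obtain a mild solution of \eqref{EQN:Sys}. It is non-zero by \eqref{EQN:Nonzero}.
\end{proof}

This leads to the converse of Theorem \ref{THM:Suff}.

\begin{Theorem}\label{THM:Nec}
Suppose that Assumptions \ref{ASS:1} hold and that the integral in \eqref{EQN:Test} is finite. Then, on a suitable filtered space, there are bounded predictable coefficients $\tilde g_\alpha$ satisfying Assumptions \ref{ASS:2} such that \eqref{EQN:Sys}, with $f=g=0$ and zero data, has two mild solutions driven by the same noise and having different laws.
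\end{Theorem}

\begin{proof}
By Proposition \ref{PRO:Ladder} it is enough to construct a ladder. By monotonicity,
\begin{equation}\label{EQN:Log}
\frac{\log(1/x)}{2\lambda(h_\rho(x))}\le\int_x^{\sqrt x}\frac{dy}{y\,\lambda(h_\rho(y))}\longrightarrow0\qquad\text{as }x\to0 .
\end{equation}
So we can choose $\ell_0\in(0,1)$ such that $\lambda(h_\rho(x))\ge4k(0)$ and $h_\rho(x)\le1/x$ for $x\le\ell_0$.

Given $\ell_i$, put $h_i=h_\rho(\ell_i)$ and $\lambda_i=\lambda(h_i)$. Fubini's theorem gives
\[
k(\lambda)^2=\int_0^\infty2\lambda e^{-2\lambda s}K(s)^2\,ds .
\]
Hence there is $s_i>0$ with $K(s_i)\ge\frac12k(\lambda_i)e^{\lambda_is_i/2}$, since otherwise the integral at $\lambda=\lambda_i$ would be at most $k(\lambda_i)^2/2$. Define
\[
G_i=2e^{\lambda_is_i/2},\qquad\ell_{i+1}=\ell_i/G_i,\qquad\tau_i=16000/\lambda_i .
\]
Then $h_iK(s_i)\ge\lambda_iG_i/4$, which is (L1). This inequality also gives $G_i\le4k(0)h_i/\lambda_i\le1/\ell_i$, that is, $\ell_{i+1}\ge\ell_i^2$. Thus $\lambda(h_\rho(\sqrt x))\le\lambda_i$ for $x\in[\ell_{i+1},\ell_i]$. With $z_i:=\lambda_i^{-1}\log G_i$ we obtain
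\[
\sum_iz_i\le\int_0^1\frac{dx}{x\,\lambda(h_\rho(\sqrt x))}=2\int_0^1\frac{dx}{x\,\lambda(h_\rho(x))}<\infty .
\]
Each of $s_i$, $\tau_i$ and $\tau_i\log G_i$ is at most $Cz_i$, and $\tau_i\log h_i\to0$ by \eqref{EQN:Log}. So (L2) and (L3) hold with $J_i=\lceil z_i^{-1/4}\rceil$.
\end{proof}

\section{Application to logarithmic and H\"older moduli}\label{SEC:App}

By Theorems \ref{THM:Suff} and \ref{THM:Nec}, condition \eqref{EQN:Test} holds if and only if every system satisfying Assumptions \ref{ASS:1} and \ref{ASS:2} with the given $(\rho,\nu)$ is well posed. We now make the condition explicit in two families, and show that in both it is already necessary for deterministic coefficients. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

\begin{Corollary}
Let $\nu([-s,0])\asymp s^a$ as $s\to0$, with $a\ge0$, and let $\rho(x)\asymp x\log^q(1/x)$ as $x\to0$, with $q\ge0$. Then \eqref{EQN:Test} holds if and only if $q\le1+a/2$. If $q>1+a/2$, pathwise uniqueness and uniqueness in law fail for some bounded deterministic coefficients satisfying Assumptions \ref{ASS:2}.
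\end{Corollary}

\begin{proof}
For large $\lambda$ we have $k(\lambda)\asymp\lambda^{-a/2}$, so $\lambda(h)\asymp h^{2/(2+a)}$ for $h\ge1$. This gives the first claim. If $q>1+a/2$, take
\[
\ell_i=2^{-i},\qquad s_i=\tau_i=C\,i^{-2q/(2+a)},\qquad J_i=\lceil2\log_2i\rceil .
\]
Here $h_i\asymp i^q$, so (L1) holds for $C$ large. Conditions (L2), (L3) and $\sum J_i\tau_i<\infty$ hold because $2q/(2+a)>1$. Proposition \ref{PRO:Ladder} applies.
\end{proof}

The case $a=1$ contains the delay norm of \cite{CDP}. There \eqref{EQN:Test} reads
\[
\int_0^1\frac{dx}{x^{1/3}\rho(x)^{2/3}}=\infty ,
\]
and Theorem \ref{THM:Suff} allows the modulus $x\log^{3/2}(1/x)$ at the vertices together with $x\log^{3/4}(1/x)$ on the edges.

\begin{Corollary}
Let $\rho(x)\asymp x^\gamma$ as $x\to0$, with $1/2<\gamma<1$. Then \eqref{EQN:Test} holds if and only if
\begin{equation}\label{EQN:Lev}
\int_0^r\log^+\log^+\frac1{\nu([-s,0])}\,ds=\infty ,
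\end{equation}
the integrand being infinite where $\nu([-s,0])=0$. If \eqref{EQN:Lev} fails, pathwise uniqueness and uniqueness in law fail for some bounded deterministic coefficients satisfying Assumptions \ref{ASS:2}.
\end{Corollary}

\begin{proof}
For $z\ge z_0:=\max\{1,\log(1/k(0))\}$ let $s(z):=\inf\{s\ge0:K(s)\ge e^{-z}\}$. This function is non-increasing and at most $r$, and $K(s(z))\ge e^{-z}$ by right continuity. By Fubini's theorem,
\[
\int_{z_0}^\infty\frac{s(z)}z\,dz=\int_0^r\log^+\Big(\frac1{z_0}\log^+\frac1{K(s)}\Big)\,ds .
\]
So \eqref{EQN:Lev} is equivalent to the divergence of the left-hand side.

Suppose that it diverges. For large $z$ we have $h_\rho(e^{-z})\le e^z$. Splitting the integral which defines $k$ at $-s(z)$ gives $k(\lambda)\le e^{-z}+k(0)e^{-\lambda s(z)}$. Hence $\lambda=\lambda(h_\rho(e^{-z}))$ satisfies
\[
\lambda\le1+k(0)e^{z-\lambda s(z)} .
\]
If $\lambda s(z)>z$, this forces $z<(1+k(0))r$. So $1/\lambda\ge s(z)/z$ for large $z$, and \eqref{EQN:Test} follows by the substitution $x=e^{-z}$.

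Suppose now that it converges. Put $\delta=(1-\gamma)/4$ and $z_i=(1+\delta)^i$, and for large $i$ take
\[
\ell_i=e^{-z_i},\qquad s_i=s(\delta z_i),\qquad\tau_i=e^{-\delta z_i},\qquad J_i=i .
\]
Then $G_i=e^{\delta z_i}$ and $h_i\asymp e^{4\delta z_i}$, so $\tau_ih_iK(s_i)/G_i\ge ce^{\delta z_i}\to\infty$. Convergence of the integral and monotonicity give $\sum s_i<\infty$. The remaining conditions of Definition \ref{DEF:Ladder}, and $\sum J_i\tau_i<\infty$, follow from the decay of $\tau_i$ and the choice of $J_i$. Proposition \ref{PRO:Ladder} gives the deterministic counterexample. By Theorem \ref{THM:Suff}, \eqref{EQN:Test} then fails.
\end{proof}

Condition \eqref{EQN:Lev} holds whenever $0$ is not in the support of $\nu$. This covers vertex noise with discrete positive delays, or with no delay at all, while the delay measure $\mu$ in the drift remains arbitrary. In these cases Theorems \ref{THM:Suff} and \ref{THM:Loc} allow any H\"older exponent above $1/2$ at the vertices and above $3/4$ on the edges. The same is true if $\nu([-s,0])=\exp(-e^{1/s})$ for small $s$. By contrast, if $\nu([-s,0])=e^{-1/s}$ for small $s$, no H\"older exponent below one at the vertices guarantees uniqueness.

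\begin{thebibliography}{99}

\bibitem{BP} A. B\'atkai and S. Piazzera, \emph{Semigroups for Delay Equations}, A K Peters, (2005).

\bibitem{BNP} M. Bergerhausen, P. Nikolaev and D. J. Pr\"omel, ``Non-uniqueness for McKean--Vlasov SDEs with H\"older diffusion coefficients'', arXiv:2610.15017, (2026).

\bibitem{BMZ} S. Bonaccorsi, C. Marinelli and G. Ziglio, ``Stochastic FitzHugh--Nagumo equations on networks with impulsive noise'', Electron. J. Probab. 13: 1362--1379, (2008).

\bibitem{CDP} F. Cordoni and L. Di Persio, ``Stochastic reaction-diffusion equations on networks with dynamic time-delayed boundary conditions'', arXiv:1702.04947, (2017).

\bibitem{CG} S. Cox and M. G\'orajski, ``Vector-valued stochastic delay equations -- a semigroup approach'', Semigroup Forum 82: 389--411, (2011).

\bibitem{DaZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, (2014).

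\bibitem{Dav} E. B. Davies, ``Heat kernel bounds, conservation of probability and the Feller property'', J. Anal. Math. 58: 99--119, (1992).

\bibitem{FSY} L. W.-T. Fan, Z. Sun and J. Yang, ``Comparison principles for stochastic reaction-diffusion equations on metric measure spaces'', arXiv:2610.07790, (2026).

\bibitem{HS} E. Hausenblas and J. Seidler, ``A note on maximal inequality for stochastic convolutions'', Czechoslovak Math. J. 51: 785--790, (2001).

\bibitem{KaS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, (1991).

\bibitem{Kot} P. Kotelenez, ``Comparison methods for a class of function valued stochastic partial differential equations'', Probab. Theory Related Fields 93: 1--19, (1992).

\bibitem{KS} M. Kov\'acs and E. Sikolya, ``Stochastic reaction-diffusion equations on networks'', J. Evol. Equ. 21, (2021); arXiv:2011.12780.

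\bibitem{KuS} A. Kulik and M. Scheutzow, ``Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach'', Ann. Probab. 48, (2020); arXiv:1808.06050.

\bibitem{Lev} N. Levinson, \emph{Gap and Density Theorems}, American Mathematical Society, (1940).

\bibitem{LXY} P.-S. Li, J. Xiong and X. Yang, ``Pathwise uniqueness for the stochastic heat equation with a $3/4$-H\"older diffusion coefficient'', arXiv:2611.26544, (2026).

\bibitem{MMP} C. Mueller, L. Mytnik and E. Perkins, ``Nonuniqueness for a parabolic SPDE with $\frac34-\varepsilon$-H\"older diffusion coefficients'', Ann. Probab. 42: 2032--2112, (2014).

\bibitem{MugB} D. Mugnolo, \emph{Semigroup Methods for Evolution Equations on Networks}, Springer, (2014).

\bibitem{MugR} D. Mugnolo and S. Romanelli, ``Dynamic and generalized Wentzell node conditions for network equations'', Math. Methods Appl. Sci. 30: 681--706, (2007).

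\bibitem{MP} L. Mytnik and E. Perkins, ``Pathwise uniqueness for stochastic heat equations with H\"older continuous coefficients: the white noise case'', Probab. Theory Related Fields 149: 1--96, (2011).

\bibitem{Sal} M. Salins, ``Systems of small-noise stochastic reaction-diffusion equations satisfy a large deviations principle that is uniform over all initial data'', Stochastic Process. Appl. 142: 159--194, (2021).

\bibitem{Sik} E. Sikolya, ``Reaction-diffusion equations on metric graphs with edge noise'', arXiv:2303.01269, (2023).

\bibitem{YW} T. Yamada and S. Watanabe, ``On the uniqueness of solutions of stochastic differential equations'', J. Math. Kyoto Univ. 11: 155--167, (1971).

\end{thebibliography}
\end{document}
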